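# Changes of model along the quantile regression path: the roles of Huber approximation and grouped variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how often the selected model changes along the solution path of penalized quantile regression, and how the answer depends on the Huber parameter $\gamma$ and on the group structure. The design is Gaussian, with dimension proportional to the sample size $n$. For ungrouped predictors and a grid of $K$ penalty values, the expected number of entries and exits of null predictors is shown to have exact order $n\min\{K^{1/3},\gamma^{-1/2},n^{1/2}\}$. The complete unsmoothed path therefore has order $n^{3/2}$ such changes, and on fine grids the strong rule wrongly discards almost every null predictor that enters. Grouping removes this behavior. If a fixed fraction of the groups are null and contain at least two predictors, the number of changes is $O_P(n)$ for every grid, even without smoothing.

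**Keywords:** quantile regression; group lasso; Huber regression; solution path; strong rule

## 1 Introduction

We study the stability of feature selection when penalized quantile regression is fit for a decreasing sequence of penalty values. Sherwood and Li (2022) fit such a sequence with a group lasso penalty and a Huber approximation of the quantile loss. They use warm starts and screen groups with the strong rule of Tibshirani et al (2012). Both devices work best when a small change in the penalty produces a proportionally small change in the fit. Their theory sends the Huber parameter $\gamma$ to zero. Our question is whether the path remains stable in that limit.

There is empirical reason for doubt. Yi and Huang (2017) encountered many violations of the strong rule for Huber and quantile regression with ungrouped predictors, and none for least squares. They proposed an adaptive rule, but did not determine the size of the effect. Exact path algorithms were given by Rosset and Zhu (2007) for the Huberized lasso and by Li and Zhu (2008) for the quantile lasso. Rosset and Zhu conjectured that their algorithm takes $O(n)$ steps. For the least squares lasso, the path can be exponentially long in the worst case (Mairal and Yu, 2012), while continuity estimates hold for Gaussian designs (Miolane and Montanari, 2021).

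The closest probabilistic results concern other optimization problems. Borgwardt (1987) analyzed the average number of parametric simplex steps for rotationally invariant linear programs, where the power $3/2$ of the dimension also appears. The box constraints in the dual of quantile regression are not rotationally invariant. Aldous and Percus (2003) gave nonrigorous evidence that, in some random combinatorial problems, changing a fraction $e$ of the solution costs order $e^3$. The exponent $1/3$ below has the same origin.

Our results add to this work in three ways. First, we give matching upper and lower bounds for the expected number of changes, without logarithmic factors and uniformly in the grid size and in $\gamma$. We know of no earlier superlinear lower bound for these paths under a standard random design. Second, we determine the order of the margin that a screening rule needs. Third, we prove that the curvature of the group lasso penalty stabilizes the path as effectively, in order, as a fixed amount of smoothing.

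Section 2 gives the model and the two theorems, and Section 3 treats screening. Section 4 states the limits of the results. Proofs are in the supplemental material.

### 1.1 Notation

For vectors $\|\cdot\|$ is the Euclidean norm, and for matrices it is the spectral norm. The submatrix of $X$ with rows $I$ and columns $A$ is $X_{IA}$, and $X_g$ contains the columns of group $g$. Projection onto a subspace $\mathcal V$ is $P_{\mathcal V}$, and $P_v^\perp$ projects onto the orthogonal complement of $v$. Positive constants $c$ and $C$ may change between appearances. They depend only on $\tau$, the error distribution and the constants in the conditions. We write $a\asymp b$ when $cb\le a\le Cb$.

## 2 Method

Consider the model $y=X\beta^*+\epsilon$, where the $p$ columns of $X$ are divided into groups of sizes $d_1,\dots,d_G$. Group $g$ is *null* if $\beta_g^*=0$. Fix $\tau\in(0,1)$. Let $h_\gamma(t)=t^2/(2\gamma)$ for $|t|\le\gamma$ and $h_\gamma(t)=|t|-\gamma/2$ otherwise, with $h_0(t)=|t|$. Define
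$$\ell_\gamma(t)=\tfrac12[h_\gamma(t)+(2\tau-1)t],\qquad J(\beta)=\sum_{g=1}^G\sqrt{d_g}\,\|\beta_g\|,$$
$$\hat\beta(\lambda)=\operatorname*{argmin}_\beta\ \sum_{i=1}^n\ell_\gamma(y_i-x_i^\top\beta)+\lambda J(\beta).\tag{1}$$
The quantile loss is the case $\gamma=0$. Group $g$ is *active* if $\hat\beta_g(\lambda)\ne0$.

**Condition 1** The entries of $X$ are independent $N(0,1/n)$. There are positive constants such that $p\le C_pn$, $d_g\le d_{\max}$, $\|\beta^*\|^2\le C_\beta n$, and at least $c_0n$ groups are null.

**Condition 2** The errors are independent of $X$ and i.i.d. from a fixed distribution with finite variance. Their density is $e^{-\psi}$, where $\psi$ is twice continuously differentiable and $\psi''\le C_f$.

**Condition 3** The values $0<\lambda_-<\lambda_+$ are fixed. Either $p\le n/2$ or $\lambda_-\ge2(1+\sqrt{p/n})$.

Under Condition 1, (1) is the estimator of Sherwood and Li (2022) without an intercept, and their penalty parameter is $\lambda/\sqrt n$. Condition 2 allows normal and logistic errors, and $t$ errors with more than two degrees of freedom. Condition 3 keeps the fit from interpolating nearly all the data. In this range of penalties a positive fraction of the null predictors is selected, as happens in the simulations of that paper.

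Use the logarithmic grid $\lambda^{(k)}=\lambda_+(\lambda_-/\lambda_+)^{k/K}$, $k=0,\dots,K$. At each grid point the solution is almost surely unique. The number of entries and exits of null groups is
$$N_K=\sum_{k=1}^K\ \sum_{g\text{ null}}\left|I\{\hat\beta_g(\lambda^{(k)})\ne0\}-I\{\hat\beta_g(\lambda^{(k-1)})\ne0\}\right|.$$
For the complete path, $N_\infty$ is the increasing limit of $N_{2^m}$.

A vector $\beta$ with residuals $r=y-X\beta$ solves (1) exactly when there is a score vector $u\in[\tau-1,\tau]^n$ satisfying
$$u_i\in\partial\ell_\gamma(r_i),\qquad X^\top u\in\lambda\,\partial J(\beta).\tag{2}$$
The following identity limits how far the solution can move.

**Lemma 1** *Let $(\beta,r,u)$ and $(\tilde\beta,\tilde r,\tilde u)$ satisfy (2) at $\lambda<\tilde\lambda$, and put $D=(\tilde\lambda-\lambda)[J(\beta)-J(\tilde\beta)]$. Then*
$$D=(u-\tilde u)^\top(r-\tilde r)+[\tilde\lambda J(\beta)-\tilde u^\top X\beta]+[\lambda J(\tilde\beta)-u^\top X\tilde\beta].\tag{3}$$
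*Every observation and every group contributes a nonnegative amount to the right side. Under Conditions 1–3, the values $D_k$ for consecutive grid points satisfy $E\sum_kD_k\le Cn/K$.*

### 2.1 Ungrouped case

Define $R=\min\{K^{1/3},\gamma^{-1/2},n^{1/2}\}$, with $0^{-1/2}=\infty$.

**Theorem 1** *Assume Conditions 1–3 hold and $d_g=1$ for all $g$. There are positive constants $c,C,\gamma_0,n_0$ such that, for $n\ge n_0$, $0\le\gamma\le\gamma_0$ and $1\le K\le\infty$,*
$$c\,nR\le EN_K\le C\,nR.$$

On the complete unsmoothed path, each null predictor thus enters and leaves the model order $\sqrt n$ times on average. For fixed $\gamma$ the number of changes is linear in $n$, in agreement with the conjecture of Rosset and Zhu (2007). That conclusion is not uniform in $\gamma$. For every sequence $\gamma\to0$ we have $EN_\infty/n\to\infty$.

The exponent $1/3$ has an informal explanation. Suppose a step of length $\delta$ moves the coefficients and the entries of $X^\top u$ by about $e$. Then about $ne$ predictors change status, and each contributes about $e^2$ to (3). Since $D$ is about $n\delta^2$, this suggests $e=\delta^{2/3}$. The main work in the proof is to show that the solution must move this far. The reason is that the active predictors, restricted to the observations with $|r_i|\le\gamma$, form a nearly square matrix with many small singular values.

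### 2.2 Grouped case

**Theorem 2** *Assume Conditions 1–3 hold and at least $c_0n$ null groups have $d_g\ge2$. There are positive constants $c,C,\gamma_0,n_0$ and events $\Omega$, not depending on $\gamma$ or $K$, such that $P(\Omega)\to1$ and*
$$EN_K\ge cn,\qquad E[N_K\,I(\Omega)]\le Cn$$
*for $n\ge n_0$, $0\le\gamma\le\gamma_0$ and $1\le K\le\infty$. In particular, $N_\infty=O_P(n)$ for the exact quantile loss.*

The count in Theorem 2 includes any null predictors that are left ungrouped. Grouping a fixed fraction of the null predictors therefore stabilizes the selection of the others. The mechanism is that an active group contributes to (3) whenever its coefficient vector turns, whereas a single predictor contributes only when its sign changes.

## 3 Algorithm

We now apply Theorem 1 to screening. A rule with margins $\Delta_k>0$ discards predictor $j$ at $\lambda^{(k)}$ when
$$|X_j^\top u(\lambda^{(k-1)})|<\lambda^{(k-1)}-\Delta_k.$$
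The strong rule has $\Delta_k=2(\lambda^{(k-1)}-\lambda^{(k)})$. Let $N_K^+$ count the entries of null predictors, and let $V_K$ count those entries at which the predictor was discarded.

**Corollary 1** *Under the conditions of Theorem 1, with $K$ finite and $R$ larger than a constant, the following hold.*

*(a) For the strong rule, $EV_K/EN_K^+\ge1-C/R$.*

*(b) If $R=K^{1/3}$ and $\Delta_k=LK^{-2/3}$ for some $L>0$, then*
$$1-CL\le EV_K/EN_K^+\le CL^{-1/2}.$$

On a fine grid with little smoothing, almost all entries are therefore found by the optimality check that follows screening. While $K$ is below the order $(\gamma+1/n)^{-3/2}$, the margin needed to catch most of them is proportional to the $2/3$ power of the step length.

## 4 Conclusion

The path of the quantile lasso is rough, and either Huber approximation or grouping controls that roughness. The results are limited to independent Gaussian predictors, a model without intercept and the penalty range of Condition 3. They count changes of null groups only. We have not determined the transition between the two theorems when the number of nontrivial groups is positive but $o(n)$.

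## 5 Supplemental

The material after the references proves all results.

---

# Supplemental Material

## Proofs

Throughout, $n$ is sufficiently large and integrals in $\lambda$ run over $[\lambda_-,\lambda_+]$. It suffices to treat finite $K$, by monotone convergence. Every grid step has length $\delta\asymp1/K$.

We use five published facts. In them, $\Gamma$ has independent standard normal entries.

* **(F1)** If a vector has independent coordinates with densities bounded by $C$, its projection onto any $m$-dimensional subspace has density at most $(C')^m$, where $C'$ depends only on $C$ (Rudelson and Vershynin, 2015).
* **(F2)** If $\Gamma$ is $N\times m$ with $m\le N/2$, then $P\{\sigma_{\min}(\Gamma)\le v\sqrt N\}\le(Cv)^{N/2}$ (Chen and Dongarra, 2005). We also use the standard bound $P(\|\Gamma\|>\sqrt N+\sqrt m+v)\le e^{-v^2/2}$, which holds for all dimensions.
* **(F3)** If $\Gamma$ is $N\times N$ and $l\le N/2$, its $l$th smallest singular value is at most $Cl/\sqrt N$ with probability at least $1-Ce^{-cl^2}$ (Szarek, 1991).
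* **(F4)** Let $\mathcal T$ be a set of unit vectors with Gaussian width $w=E\sup_{x\in\mathcal T}g^\top x$. If $\Gamma$ has $m$ rows, then $\inf_{\mathcal T}\|\Gamma x\|\ge\sqrt{m-1}-w-v$ with probability at least $1-e^{-v^2/2}$ (Gordon, 1988).
* **(F5)** Describe $m$ vectors in $\mathbb R^N$ by their span and by their coordinate matrix $L$ in an orthonormal basis of that span. Lebesgue measure is then a constant multiple of the uniform measure on spans times $|\det L|^{N-m}dL$ (Schneider and Weil, 2008, Section 7.2).

*Uniqueness.* The optimal value in (1) is convex in $y$, and every score vector is a subgradient. It is concave in the separate penalty levels of the groups, and $(\|\hat\beta_g\|)_g$ is a supergradient. Changing one of these levels is equivalent to rescaling $X_g$. By almost everywhere differentiability and Fubini's theorem, $u$ and all $\|\hat\beta_g\|$ are unique for almost every $(X,y)$ at fixed $\lambda$. The direction of $\hat\beta_g$ is determined by (2). Since $(X,y)$ has a density, the solution is almost surely unique.

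*Derivatives.* The score maximizes $y^\top u-\gamma\|u-(\tau-\frac12)\mathbf 1\|^2$ over $u\in[\tau-1,\tau]^n$ with $\|X_g^\top u\|\le\lambda\sqrt{d_g}$ for all $g$. At each grid point it therefore converges almost surely to the unsmoothed score as $\gamma\downarrow0$. For $\gamma>0$ it is continuous in $(y,\lambda)$ and Lipschitz in $y$. The relations (2) are semialgebraic. Hence $u$ is piecewise smooth in $\lambda$, and outside a null set the solution is smooth, with locally constant active groups and residual zones.

For $\gamma>0$ define
$$u'=\frac{\partial u}{\partial\lambda},\qquad S=\frac{\|u'\|}{\sqrt n},\qquad M=\frac{\partial u}{\partial y}\succeq0,\qquad\mu=\frac{\operatorname{tr}M}{n}.$$
Related derivative calculations appear in Vaiter et al (2012) and Bellec and Shen (2021). For all $\gamma\geq 0$ let
$$\mathcal L_K=n^{-1/2}\sum_k\|u(\lambda^{(k)})-u(\lambda^{(k-1)})\|.$$
When $\gamma>0$ we have $\mathcal L_K\le\int S\,d\lambda$.

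*The error density.* Let $f$ be the joint density of $\epsilon$, and put $\Xi=\|\psi'(\epsilon)\|/\sqrt n$. Condition 2 gives
$$f(\epsilon+v)/f(\epsilon)\ge\exp\{-v^\top\psi'(\epsilon)-C_f\|v\|^2/2\}.\tag{4}$$
In one dimension, integrating (4) over $v$ shows that $e^{-\psi}\le Ce^{-\psi'^2/(2C_f)}$. Taking expectations in (4) shows that $\psi'(\epsilon_1)$ is sub-Gaussian.

The function $y_i\mapsto u_i$ is nondecreasing with range of length at most one, so $\int M_{ii}\,dy_i\le1$. For a fixed $b\ge0$, use $e^{b\Xi}\le C\prod_i\exp\{c\psi'(\epsilon_i)^2/n\}$ with $c$ small, and integrate over $y_i$ first. This gives
$$E[(1+\mu)e^{b\Xi}]\le C.\tag{5}$$

### Proof of Lemma 1

Substitute $r-\tilde r=X(\tilde\beta-\beta)$, $u^\top X\beta=\lambda J(\beta)$ and $\tilde u^\top X\tilde\beta=\tilde\lambda J(\tilde\beta)$ to obtain (3). Nonnegativity follows from monotonicity of $\partial\ell_\gamma$ and from $\|X_g^\top u\|\le\lambda\sqrt{d_g}$.

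In particular, $J(\hat\beta(\lambda))$ is nonincreasing in $\lambda$. Comparison with $\beta=0$ gives $J(\hat\beta(\lambda_-))\le C(\|y\|_1+n)$, whose expectation is at most $Cn$. Finally, $\sum_kD_k\le CJ(\hat\beta(\lambda_-))/K$ by telescoping. □

### Results for the proofs of both theorems

Let $\nu$ be $u$ with every entry other than $\tau$ or $\tau-1$ replaced by zero. Let $\Omega$ be the event that
$$\|X\|\le1.1+\sqrt{p/n},\qquad\|y\|\le C\sqrt n,\qquad\Xi\le C,$$
and that $y_I$ has distance greater than $r_0\sqrt n$ from the range of $X_{IA}$ whenever $|I|\ge3n/4$ and $|A|\le n/2$. For a model with some null groups deleted, $\Omega$ is defined with the same numerical bounds, so it can only become larger.

**Lemma 2** *The constants can be chosen so that $P(\Omega)\to1$. On $\Omega$, for all $\gamma\le\gamma_0$ and $\lambda\in[\lambda_-,\lambda_+]$, at least $n/4$ residuals satisfy $|r_i|>\gamma$, and*
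$$\|\nu\|\ge c\sqrt n,\qquad y^\top u\ge cn,\qquad J(\hat\beta)\le Cn.$$

*Proof.* The norm bounds follow from (F2) and the law of large numbers. By (F1), the distance condition fails with probability at most $2^{n+p}(Cr_0)^{n/4}$, which tends to zero for small $r_0$.

If the active groups contain $q$ columns, then $\lambda^2q\le\|X^\top u\|^2\le n\|X\|^2$. Condition 3 gives $q\le n/2$, so at least $n/4$ residuals exceed $r_0$ in absolute value. For $\gamma_0<r_0$ this bounds $\|\nu\|$ from below. It also gives
$$y^\top u\ge r^\top u\ge n[r_0\min(\tau,1-\tau)/4-\gamma],$$
which is at least $cn$ for small $\gamma_0$. The bound on $J$ was obtained in Lemma 1. □**Lemma 3** *Let $g$ be null. In the model with $g$ deleted, let $u$ and $\tilde u$ be the scores at $\lambda$ and $\tilde\lambda=\lambda+\delta$. Given the data of that model, the probability that $g$ changes status between these penalties in the full model is at most*
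$$C(\|u-\tilde u\|/\sqrt n+\delta).$$
*On the event $\Omega$ for the smaller model, it is at least $c(\|u-\tilde u\|/\sqrt n+\delta)$.*

*Proof.* By (2) and uniqueness, $g$ is active at $\lambda$ exactly when $\|X_g^\top u\|>\lambda\sqrt{d_g}$. The matrix $X_g$ is independent of $(u,\tilde u)$. Put $a=u/(\lambda\sqrt n)$ and $b=\tilde u/(\tilde\lambda\sqrt n)$.

Project the columns of $\sqrt nX_g$ onto a plane containing $a$ and $b$. Write the result as $\chi\omega$, where $\chi$ has the chi distribution with $2d_g$ degrees of freedom and $\omega$ is uniform on the unit sphere of $2\times d_g$ matrices. The required probability is
$$E\left|\Phi(\|\omega^\top a\|)-\Phi(\|\omega^\top b\|)\right|,\qquad\Phi(v)=P(\chi v>\sqrt{d_g}).$$
The derivative of $\Phi$ is bounded, which proves the upper bound.

On $\Omega$ we have $\|a\|\asymp\|b\|\asymp1$, and $\|a+b\|\ge y^\top(a+b)/\|y\|\ge c$. For $Q=aa^\top-bb^\top$, equivalence of norms on symmetric $2\times2$ matrices gives
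$$E|\operatorname{tr}(\omega^\top Q\omega)|\ge c\|Q\|_F\ge c\|a-b\|\,\|a+b\|.$$
The variable inside the expectation is at most $\|Q\|_F$. We therefore lose at most half of the expectation by excluding the event that $\|\omega^\top a\|$ or $\|\omega^\top b\|$ is below a small constant. Since $\Phi'$ is bounded below on compact subsets of $(0,\infty)$, the probability is at least $c\|a-b\|$.

At least $n/4$ entries of $u$ are endpoints of $[\tau-1,\tau]$, and each of them has $|a_i-b_i|\ge c\delta/\sqrt n$. Thus $\|a-b\|\ge c\delta$. The triangle inequality then gives $\|u-\tilde u\|/\sqrt n\le C\|a-b\|$. □

**Lemma 4** *For $\gamma>0$ we have $E\int S\,d\lambda\le C\sqrt n$. For $\gamma\ge0$ we have $E\mathcal L_K\le C\min(\gamma^{-1/2},\sqrt n)$. Both bounds remain valid after any null groups are deleted.*

*Proof.* The first term in (3) is at least $2\gamma\|u-\tilde u\|^2$. Lemma 1 and the Cauchy–Schwarz inequality give $E\mathcal L_K\le C\gamma^{-1/2}$.

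For the other bound let $\gamma>0$. Add an independent column $x\sim N(0,I/n)$ with coefficient $\alpha$ and penalty $\alpha^2/2$. Denote expectation in this enlarged model by $E^+$. Identity (3) acquires the extra term $(\alpha-\tilde\alpha)^2$, so $E^+\int\alpha'^2\,d\lambda\le Cn$.

Let $u(\cdot,\lambda)$ be the score map of the original model. The new coefficient satisfies $\alpha=x^\top u(y^0,\lambda)$, where $y^0=y-\alpha x$. The map
$$y^0\mapsto y=y^0+xx^\top u(y^0,\lambda)$$
is a Lipschitz bijection with Jacobian $1+x^\top Mx$. Differentiation gives $\alpha'=x^\top u'/(1+x^\top Mx)$. Changing variables,
$$E^+\alpha'^2=E\left[\frac{(x^\top u')^2}{1+x^\top Mx}\,\frac{f(\epsilon+xx^\top u)}{f(\epsilon)}\right].$$
Given the original data, the inequalities
$$|x^\top u'|\ge cS,\qquad x^\top Mx\le C\mu,\qquad|x^\top u|+\|x\|\le C,\qquad|x^\top\psi'(\epsilon)|\le C\Xi$$
hold together with probability at least $1/2$. By (4),
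$$E\int\frac{S^2e^{-C\Xi}}{1+\mu}\,d\lambda\le Cn.$$
The Cauchy–Schwarz inequality and (5) give $E\int S\,d\lambda\le C\sqrt n$. The bound for $\mathcal L_K$ extends to $\gamma=0$ by bounded convergence. □

**Lemma 5** *Let $\mathcal N$ be a set of at least $c_0n/(2d_{\max})$ null groups. There is $c_1\in(0,1/2)$ with the following property. If $\mathcal B_\lambda$ is the event that $\Omega$ holds and fewer than $c_1n$ groups of $\mathcal N$ are active, then $P(\mathcal B_\lambda)\le e^{-cn}$. For $\gamma>0$, also*
$$E\int S\,I(\mathcal B_\lambda)\,d\lambda\le C\sqrt n\,e^{-cn}.$$

*Proof.* For $I\subset\mathcal N$, let $u^I$ be the score after deleting $\mathcal N\setminus I$. Suppose $\mathcal B_\lambda$ holds and the active part of $\mathcal N$ is $I$. Then $u=u^I$, $\|u^I\|\ge c\sqrt n$, and $\|X_g^\top u^I\|\le\lambda\sqrt{d_g}$ for every deleted group. The last inequalities are almost surely strict, so $u'=(u^I)'$ when $\gamma>0$.

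Given the smaller model, with $\|u^I\|\ge c\sqrt n$ and $|I|\le|\mathcal N|/2$, these inequalities hold with probability at most $e^{-c'n}$. For small $c_1$ there are at most $e^{c'n/2}$ sets with $|I|<c_1n$. Sum over them, using Lemma 4 for the second assertion. □

### Results for proof of Theorem 1

In this subsection all groups have size one and $\lambda$ is fixed. Write $A=\{j:\hat\beta_j\ne0\}$ and $Z=\{i:|r_i|\le\gamma\}$.

**Lemma 6** *For every $t>0$, every predictor $j$ and every observation $i$,*
$$P(0<|\hat\beta_j|\le t)\le Ct,\qquad P(\gamma<|r_i|\le\gamma+t)\le Ct.$$
*For null $j$, also $P(\hat\beta_j=0,\ |X_j^\top u|\ge\lambda-t)\le Ct$. Moreover $|Z|\ge|A|$ almost surely, and $E(|Z|-|A|)\le Cn\gamma$.*

*Proof.* If $\hat\beta_j>0$, adding $tX_j$ to $y$ increases $\hat\beta_j$ by exactly $t$. By (4) and Pinsker's inequality, this shift changes the law of $y$ given $X$ by at most $Ct\|X_j\|$ in total variation. Hence $P(\hat\beta_j>t)\ge P(\hat\beta_j>0)-Ct$. Negative coefficients are treated in the same way.

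When $r_i>\gamma$, increasing $y_i$ does not change the fit. Given all other data, the values of $y_i$ with $\gamma<r_i\le\gamma+t$ therefore have Lebesgue measure at most $t$. The error density is bounded, and the same argument applies to negative residuals.

For an inactive null predictor, $X_j^\top u$ equals the inner product of $X_j$ with the score of the model without $j$. That inner product is conditionally a centered normal variable. All centered normal densities are uniformly bounded on $\{|v|\ge\lambda_-/2\}$, which gives the third bound.

If $X_{ZA}$ had a nonzero null vector, the objective would be locally linear in that direction, contradicting uniqueness. Thus $X_{ZA}$ has full column rank. For $\gamma>0$, differentiating (2) shows that $2\gamma M_{ZZ}$ is the projection onto $\ker X_{ZA}^\top$ and that $M$ vanishes elsewhere. Hence $|Z|-|A|=2\gamma n\mu$, and (5) applies. For $\gamma=0$, $y_Z$ lies in the range of $X_{ZA}$, which forces $|Z|=|A|$ almost surely. □

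A *pattern* specifies $Z$, the values $u_{Z^c}\in\{\tau-1,\tau\}^{Z^c}$, the set $A$ and the signs $s\in\{-1,1\}^A$. Put $z=|Z|$ and $q=|A|$. We consider only patterns with $c_1n\le q\le z\le3n/4$, and with $z=q$ if $\gamma=0$. For a fixed pattern define
$$B=X_{ZA},\qquad Y=X_{Z^cA},\qquad\rho=\lambda s-Y^\top u_{Z^c},\qquad\bar y=\epsilon+X_{A^c}\beta^*_{A^c}.$$
Whether or not the pattern occurs, let $(h,u_Z)$ be the almost surely unique solution of
$$B^\top u_Z=\rho,\qquad Bh+2\gamma[u_Z-(\tau-\tfrac12)\mathbf 1]=\bar y_Z.\tag{6}$$
When the pattern occurs, $h=\hat\beta_A-\beta_A^*$.

Let $\mathcal F$ be generated by $\epsilon$, $h$, $u_Z$ and the entries of $X$ outside $B$. The remaining conditions in (2) involve $B$ only through $(h,u_Z)$. Thus, up to a null set, the event that the pattern occurs belongs to $\mathcal F$. Let $\mathcal V=\{\rho,h\}^\perp\subset\mathbb R^A$.

**Lemma 7** *Given $\mathcal F$, the restriction of the quadratic form $nB^\top B$ to $\mathcal V$ has the standard Wishart distribution of dimension $q-2$ with $z+1$ degrees of freedom. Given $Y$, the line spanned by $P_\rho^\perp h$ is uniform in $\rho^\perp$.*

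*Proof.* Condition on $\epsilon$ and the entries outside $B$. Choose coordinates whose first axis is along $\rho$, and write $B=(b_0,B_1)$ and $h=(h_0,h_1)$. Equations (6) determine $u_Z$, $h_0$ and $e=B_1h_1$ from $b_0$ and the range of $B_1$ alone. Condition on these two objects as well.

The vector $e$ is nonzero almost surely, because given $X$ the vector $h$ is a surjective affine function of $\epsilon_Z$. Write $B_1=QL$, where $Q$ is an orthonormal basis of the range with first column $e/\|e\|$. By (F5), $L$ has density proportional to
$$|\det L|^{z-q+1}\exp(-n\|L\|_F^2/2).$$

Let $a^\top$ be the first row of $L$. Let the unit vector $\omega$ span the kernel of the other rows, and let $L'$ be the restriction of those rows to $\omega^\perp$. Then
$$h_1=\frac{\|e\|}{a^\top\omega}\,\omega,\qquad|\det L|=|a^\top\omega|\,|\det L'|.$$
Apply (F5) to the other rows. The line spanned by $\omega$ is uniform. Given that line, the variables $a^\top\omega$, $a'=P_\omega^\perp a$ and $L'$ are independent. The vector $\sqrt n\,a'$ is standard normal, and $L'$ has density proportional to $|\det L'|^{z-q+2}\exp(-n\|L'\|_F^2/2)$.

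By (F5) once more, $nL'^\top L'$ is Wishart with $z$ degrees of freedom. The restricted form is $nL'^\top L'+na'a'^\top$. Conditioning on $h_1$ involves only $\omega$ and $a^\top\omega$, which completes the proof. □

**Lemma 8** *Let $c_2=c_1/8$. With probability tending to one, every pattern satisfies*
$$\|P_{\mathcal V}(\sigma s-v+Y^\top e)\|\ge c(|\sigma|\sqrt n+\|v\|+\|e\|)\tag{7}$$
*for all $\sigma\in\mathbb R$ and all $(v,e)\in\mathbb R^A\times\mathbb R^{Z^c}$ with at most $c_2n$ nonzero entries.*

*Proof.* Fix a pattern and supports $I\subset A$ and $I'\subset Z^c$ for $v$ and $e$. By Lemma 7 we may represent $\mathcal V^\perp$ as the span of $\rho$ and a standard normal vector $g$ independent of $Y$. Write
$$\rho=\lambda s-Y_{I'}^\top u_{I'}-\sigma_0g_0,$$
where the last term collects the rows in $Z^c\setminus I'$. Here $g_0$ is standard normal and $\sigma_0\asymp1$.

The vector inside the left side of (7) has the form
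$$x=\sigma s-v+Y^\top e+\alpha\rho+\alpha'g.$$
Project $x$ onto the vectors that vanish on $I$ and are orthogonal to $s$. The result is $n^{-1/2}\Gamma$ applied to
$$(e_{I'}-\alpha u_{I'},\ -\alpha\sigma_0\sqrt n,\ \alpha'\sqrt n),$$
where $\Gamma$ has at least $7q/8-1$ rows and at most $q/8+2$ columns.

By (F2), for any prescribed $b$ the following bounds hold outside an event of probability $Ce^{-bn}$, with constants depending on $b$:
$$\sigma_{\min}(\Gamma)\ge c\sqrt n,\qquad\|Y\|\le C,\qquad\|g\|\le C\sqrt n.$$
The first gives $\|e\|+\sqrt n(|\alpha|+|\alpha'|)\le C\|x\|$. The others then give $\|\sigma s-v\|\le C\|x\|$. Since $v$ vanishes on at least half of $A$, (7) follows. There are at most $6^{n+p}$ choices of pattern and supports, so a large $b$ finishes the proof. □

### Proof of Theorem 1

*Upper bound.* Lemmas 3 and 4 give $EN_K\le Cn\min(\gamma^{-1/2},\sqrt n)$.

Suppose a null predictor is active at one end of a grid step and inactive at the other. For $t>0$ there are three possibilities. Its nonzero coefficient may have absolute value at most $t$. At the inactive end it may satisfy $|X_j^\top u|\ge\lambda-t$. Otherwise it contributes at least $t^2$ to (3). Lemmas 1 and 6 give
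$$EN_K\le CnKt+\frac{Cn}{Kt^2}.$$
Taking $t=K^{-2/3}$ proves $EN_K\le CnK^{1/3}$.

*Lower bound.* Put $t=K^{-2/3}+\gamma+1/n$, so that $t\asymp R^{-2}$ and $\delta\le Ct^{3/2}$. Lemma 3 already gives $EN_K\ge cn$. We may therefore assume $t\le t_0$, where the constant $t_0$ is chosen last.

Delete any one null predictor and work in the smaller model. By Lemma 1, at least half of the steps satisfy $ED\le Cn\delta^2$. Fix such a step $\lambda<\tilde\lambda$. We will prove
$$P\left(\Omega,\ \|u-\tilde u\|\ge c\sqrt n\,\delta/\sqrt t\right)\ge1/2.\tag{8}$$
Summing Lemma 3 over these steps and over the null predictors then gives $EN_K\ge cn/\sqrt t$, as required.

Use the pattern at $\lambda$, and define
$$v=\tilde\lambda s-X_A^\top\tilde u,\qquad e=(u-\tilde u)_{Z^c},\qquad\xi=(v,e).$$
Subtracting the optimality conditions gives
$$B^\top(\tilde u-u)_Z=\delta s-v+Y^\top e.\tag{9}$$
Assign weights $\kappa_j=|\hat\beta_j|$ to the coordinates in $A$, and $\kappa_i=|r_i|-\gamma$ to those in $Z^c$. The contributions of these coordinates to (3) show that $\sum_j\kappa_j|\xi_j|\le D$.

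Lemma 6 gives $E\sum_je^{-\kappa_j/t}\le Cnt$. Apply Markov's inequality together with Lemmas 2, 5, 6 and 8. For a large constant $C_1$, with probability at least $0.9$ the event $\Omega$ holds, the pattern is of the kind considered above, (7) holds, and
$$\sum_je^{-\kappa_j/t}\le C_1nt,\qquad z-q\le C_1nt,\qquad D\le C_1n\delta^2.\tag{10}$$

Fix a pattern and condition on $\mathcal F$. Suppose the pattern occurs, $\|Y\|\le C$, and (7) and the first two inequalities of (10) hold. These requirements are all $\mathcal F$-measurable. Define
$$\mathcal C=\Big\{\xi:\sum_j\kappa_j|\xi_j|\le C_1n\delta^2\Big\},\qquad x(\xi)=P_{\mathcal V}(\delta s-v+Y^\top e).$$

We first bound $\|x(\xi)\|$ from below on $\mathcal C$. At most $3C_1nt\le c_2n/2$ coordinates have $\kappa_j\le t$. On the other coordinates, $\xi$ has $\ell_1$ norm at most $C_1n\delta^2/t\le Cn\delta\sqrt t$. After also removing the largest $\lfloor c_2n/2\rfloor$ of them, what remains has Euclidean norm at most $C\sqrt n\,\delta\sqrt t$. Applying (7) to the removed part gives, for small $t_0$,
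$$\|x(\xi)\|\ge c(\sqrt n\,\delta+\|\xi\|),\qquad\xi\in\mathcal C.\tag{11}$$

Next we bound the Gaussian width of $\mathcal T=\{x(\xi)/\|x(\xi)\|:\xi\in\mathcal C\}$. Let $g$ be standard normal in $\mathcal V$, and put $\zeta=(-g,Yg)$. For $\xi\in\mathcal C$,
$$g^\top x(\xi)\le\delta|g^\top s|+\|\xi\|\Big\{\sum_j(|\zeta_j|-\kappa_j/t)_+^2\Big\}^{1/2}+C_1n\delta^2/t.$$
Each $\zeta_j$ is centered normal with bounded variance, so $E(|\zeta_j|-\kappa_j/t)_+^2\le Ce^{-\kappa_j/t}$. By (10) and (11), the width of $\mathcal T$ is at most
$$C(1+\sqrt{nt}+\sqrt n\,\delta/t)\le C\sqrt{nt}.$$

Let $m=\lceil C_2nt\rceil$, with $C_2\ge C_1$ large. Let $W\subset\mathcal V$ be spanned by the $m$ lowest eigenvectors of the form in Lemma 7. Given $\mathcal F$, this subspace is uniformly distributed, so it has the law of the row space of an $m\times(q-2)$ matrix $\Gamma$. Since $\|P_Wx\|\ge\|\Gamma x\|/\|\Gamma\|$, facts (F2) and (F4) together with (11) give, with conditional probability at least $0.9$,
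$$\|P_Wx(\xi)\|\ge c\sqrt{m/n}\,\sqrt n\,\delta\qquad\text{for all }\xi\in\mathcal C.\tag{12}$$

By Lemma 7, the singular values of $\sqrt nB$ on $\mathcal V$ are those of a $(z+1)\times(q-2)$ standard normal matrix. Complete that matrix to a square one. By interlacing, its $m$th smallest singular value is at most the $l$th smallest singular value of the square matrix, where $l=m+z-q+3\le3m$. For small $t_0$, fact (F3) applies. With conditional probability at least $0.9$,
$$\|BP_W\|\le Cm/n.\tag{13}$$

Distinct patterns are disjoint events. Hence (10), (12) and (13) hold together with $\Omega$ with probability at least $0.7$. The actual vector $\xi$ then belongs to $\mathcal C$. Its dependence on $B$ causes no difficulty, because (12) is uniform over $\mathcal C$. Projecting (9) onto $W$ gives
$$c\sqrt m\,\delta\le C(m/n)\|u-\tilde u\|.$$
Since $m\asymp nt$, this proves (8). □

### Proof of Corollary 1

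For each predictor, the numbers of entries and exits differ by at most one. Thus $EN_K^+\asymp nR$ once $R$ exceeds a constant.

An entering predictor that is not discarded was inactive and within $\Delta_k$ of its constraint at the preceding grid point. Lemma 6 gives $E(N_K^+-V_K)\le Cn\sum_k\Delta_k$. This proves (a) and the lower bound in (b).

Now let $\Delta_k=\Delta$. A discarded entering predictor either has a new coefficient of size at most $t$, or contributes at least $t\Delta$ to (3). Therefore
$$EV_K\le CnKt+\frac{Cn}{Kt\Delta}.$$
Taking $t=1/(K\sqrt\Delta)$ gives $EV_K\le Cn/\sqrt\Delta$, which is the upper bound in (b). □

### Results for proof of Theorem 2

Let $\gamma>0$ and let $\lambda$ lie outside a fixed null set. None of the following constants depends on $\gamma$.

For an active group put $a_g=\lambda\sqrt{d_g}/\|\hat\beta_g\|$. Let $T_g$ be $X_g$ multiplied by an orthonormal basis of $\hat\beta_g^\perp$. Differentiate (2) in a direction $(\dot y,\dot\lambda)$. Using $\dot u^\top\dot r=2\gamma\|\dot u\|^2$ and $\dot r=\dot y-X\dot\beta$, we obtain
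$$\dot u^\top\dot y-\dot\lambda\dot J=2\gamma\|\dot u\|^2+\sum_{g\text{ active}}\|T_g^\top\dot u\|^2/a_g.\tag{14}$$

Define $\mathcal E_g=\|T_g^\top u'\|^2/a_g$ for active groups and $\mathcal E_g=0$ otherwise. By (14), $\int\sum_g\mathcal E_g\,d\lambda\le J(\hat\beta(\lambda_-))$. Null groups of the same size are exchangeable. If $g$ is one of at least $cn$ such groups, then
$$\int E\mathcal E_g\,d\lambda\le C.\tag{15}$$

We next compare a *base* model with the model obtained by adding one null group $g$ of size $d\ge2$. Write $E^0$ and $E^+$ for their expectations and put $w=\sqrt d$. In the next lemma, $u$, $u'$, $M$, $\nu$ and $\epsilon$ refer to the base model. Both $u'$ and the range of $M$ vanish on the support of $\nu$, because those entries of $u$ are at their extreme values.

Given the base data, let $x$ and the $d-1$ columns of $T$ be independent $N(0,I/n)$ vectors conditioned on $x^\top u=\lambda w$ and $T^\top u=0$. Define
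$$M_x=M-\frac{Mxx^\top M}{x^\top Mx},\qquad u_x'=u'-Mx\,\frac{x^\top u'-w}{x^\top Mx},$$
and put $S_x=\|u_x'\|/\sqrt n$ and $\mu_x=\operatorname{tr}M_x/n$. Terms with $x^\top Mx=0$ receive weight zero below. Let $\phi_u$ be the $N(0,\|u\|^2I_d/n)$ density at a point of norm $\lambda w$, multiplied by the area of the unit sphere in $\mathbb R^d$.

The following is a formula of Kac–Rice type (see Azaïs and Wschebor, 2009). We derive it directly.

**Lemma 9** *Let $\Psi\ge0$ be a function of the enlarged data that is invariant under rotations of group $g$. Suppose it vanishes unless $g$ is active and the enlarged model has $\nu\ne0$. Then*
$$E^+\Psi=E^0\left[\phi_u\int_0^\infty E_{x,T}\left\{\Psi\;x^\top Mx\;\det(\lambda wI+\varrho T^\top M_xT)\,\frac{f(\epsilon+\varrho x)}{f(\epsilon)}\right\}d\varrho\right].\tag{16}$$
*On the right, $\Psi$ is evaluated at the group $(x,T)$ and the response $y+\varrho x$. At these data the score is $u$ and the coefficient of the group is $(\varrho,0,\dots,0)$. With $a=\lambda w/\varrho$ and $H=aI+T^\top M_xT$, the derivatives in the enlarged model are*
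$$M^+=M_x-M_xTH^{-1}T^\top M_x,\qquad(u^+)'=u_x'-M_xTH^{-1}T^\top u_x',\tag{17}$$
*and $\mathcal E_g=a\|H^{-1}T^\top u_x'\|^2$.*

*Proof.* The new group has coefficient $b\ne0$ exactly when
$$X_g^\top u(y^0)=\lambda wb/\|b\|,\qquad y^0=y-X_gb.$$
Fix the base design, and restrict $y^0$ to a set on which $\nu$ takes a given nonzero value. There are finitely many such values. Write $X_g=X_g^\perp+\nu\eta^\top/\|\nu\|^2$ and fix $X_g^\perp=P_\nu^\perp X_g$. Since $\nu^\top u=\|\nu\|^2$, the remaining data are parametrized by
$$\eta=\lambda wb/\|b\|-(X_g^\perp)^\top u(y^0),\qquad y=y^0+X_gb.$$

This map from $(y^0,b)$ to $(y,\eta)$ is locally Lipschitz. By uniqueness, almost every point of its image has one preimage. Let $A_b=\lambda wP_b^\perp/\|b\|$. Using $M\nu=0$ and one row operation, the Jacobian is
$$\det\begin{pmatrix}I&X_g\\-X_g^\top M&A_b\end{pmatrix}=\det(A_b+X_g^\top MX_g).$$

Apply the area formula, integrate over $X_g^\perp$, and sum over $\nu$. The normal densities of $X_g^\perp$ and $\eta$ combine into the density of $X_g^\top u$ at $\lambda wb/\|b\|$ times the conditional law of $X_g$. Use polar coordinates for $b$ and rotate it to the first axis. The determinant becomes $x^\top Mx\det H$, and the polar factor $\varrho^{d-1}$ gives (16).

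The same formula shows that $y^0$ is almost surely a smooth point with nonzero Jacobian. At such a point, differentiate $u^+=u(y-X_gb,\lambda)$ and the equation for $b$. Eliminating $\dot b_1$, and writing $\dot b_T$ for the other components, gives
$$\dot u^+=M_x(\dot y-T\dot b_T)+u_x'\dot\lambda,\qquad T^\top\dot u^+=a\dot b_T.$$
Solving these equations proves the remaining statements. □

Define
$$\mathcal I=E^0\left[I(\|\nu\|\ge c\sqrt n)\,\phi_u\,E_x\left\{x^\top Mx\,\frac{S_x^2}{1+\mu_x}\int_1^2\frac{f(\epsilon+\varrho x)}{f(\epsilon)}\,d\varrho\right\}\right],$$
where $c$ is the constant from Lemma 2.

**Lemma 10** *We have $\mathcal I\le CE^+\mathcal E_g$.*

*Proof.* For $1\le\varrho\le2$ we have $a\asymp1$ and $\det H\ge a^{d-2}\|H\|$. Hence
$$\mathcal E_g\det H\ge c\|T^\top u_x'\|^2/\|H\|.$$
Since $u_x'$ vanishes on the support of $\nu$,
$$\|P_u^\perp u_x'\|\ge\|u_x'\|\,\|\nu\|/\|u\|.$$
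Thus $E_T\|T^\top u_x'\|\ge cS_x$ when $\|\nu\|\ge c\sqrt n$, while $E_T\|H\|\le C(1+\mu_x)$. The Cauchy–Schwarz inequality gives $E_T[\mathcal E_g\det H]\ge cS_x^2/(1+\mu_x)$. Substitute this in (16). □

### Proof of Theorem 2

The lower bound follows from Lemmas 2 and 3.

For the upper bound, delete any one null group and call the resulting model $\mathcal M$. Deletion enlarges $\Omega$, so by Lemma 3 it suffices to prove $E[\mathcal L_KI(\Omega)]\le C$ in $\mathcal M$. We show that
$$E\int S\,I(\Omega)\,d\lambda\le C\tag{18}$$
uniformly for $0<\gamma\le\gamma_0$. The case $\gamma=0$ then follows by bounded convergence on each finite grid.

Choose $d\ge2$ such that the set $\mathcal N$ of null groups of size $d$ in $\mathcal M$ has at least $c_0n/(2d_{\max})$ members. Lemma 5 bounds the contribution of $\mathcal B_\lambda$ to (18). Put
$$\mu_2=(\operatorname{tr}M-\|M\|)/n.$$
We split what remains according to whether $\mu_2$ is below a small constant $c_*$.

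*Case 1: $\Omega$ holds, $\mathcal B_\lambda$ fails and $\mu_2<c_*$.* For $g\in\mathcal N$, let $F_g$ be the event that $\Omega$ holds, $g$ is active, and
$$\|\hat\beta_g\|\le C_*,\qquad\|X_g^\top\psi'(\epsilon)\|\le C_*,\qquad\|T_g^\top MT_g\|\le a_g/2.$$
On $\Omega$ we have $J(\hat\beta)\le Cn$ and $\|X^\top\psi'(\epsilon)\|^2\le Cn$. For large $C_*$, at most $c_1n/4$ groups violate one of the first two inequalities.

To count violations of the third, apply (14) with $\dot\lambda=0$ and with $\dot y$ equal to a leading unit eigenvector $v$ of $M$. This gives $\|M\|\sum_g\|T_g^\top v\|^2/a_g\le1$. Separating the leading eigenvalue from the others,
$$\sum_{g:\,0<\|\hat\beta_g\|\le C_*}\operatorname{tr}(T_g^\top MT_g)/a_g\le1+CC_*\|X\|^2n\mu_2.$$
For small $c_*$, at least $c_1n/2$ of the events $F_g$ therefore occur in Case 1.

Apply Lemma 9 with $\mathcal M$ as the enlarged model. By (17), the last inequality defining $F_g$ is equivalent to $T^\top M_xT\preceq aI$. The determinant in (16) is then bounded. Formula (17) also gives $M^+\succeq M_x/2$ and
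$$\|(u^+)'-u_x'\|^2\le\|M_x\|\,\mathcal E_g\le n\mu_x\mathcal E_g.$$
On $F_g$, the quantities $S$ and $\mu$ of model $\mathcal M$ consequently satisfy
$$\frac{S^2}{1+\mu}\le C\left(\frac{S_x^2}{1+\mu_x}+\mathcal E_g\right).$$

On $F_g$ we also have $\varrho\le C_*$, $\|x\|\le C$ and $|x^\top\psi'(\epsilon+\varrho x)|\le C_*$ in (16). Inequality (4) gives
$$f(\epsilon+\varrho x)\le C\int_1^2f(\epsilon+\varrho'x)\,d\varrho'.$$
Hence (16) and Lemma 10 yield
$$E\left[\frac{S^2}{1+\mu}I(F_g)\right]\le C\mathcal I+CE\mathcal E_g\le CE\mathcal E_g.$$
Sum over $g\in\mathcal N$, divide by $c_1n/2$, and use (15). We obtain
$$E\int\frac{S^2}{1+\mu}I(\text{Case 1})\,d\lambda\le C.$$
The Cauchy–Schwarz inequality and (5) bound this part of (18).

*Case 2: $\Omega$ holds and $\mu_2\ge c_*$.* Now take $\mathcal M$ as the base model and add a null group of size $d$. We bound the integrand of $\mathcal I$ from below. We may assume $S>0$.

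Here $\phi_u\ge c$. The vector $x^\perp=P_\nu^\perp x$ determines $x$ through
$$x=x^\perp+\nu(\lambda w-u^\top x^\perp)/\|\nu\|^2.$$
On a set $\{|u^\top x^\perp|\le C\}$, the density of $x^\perp$ relative to $N(0,P_\nu^\perp/n)$ is bounded below, because $\|\nu\|\asymp\|u\|\asymp\sqrt n$. It therefore suffices to find a suitable event of fixed positive probability under that normal law.

Put $\omega=u'/\|u'\|$ and write $x^\perp=x_1\omega+x_2$ with $x_2\perp\omega$. Define
$$\mu_\perp=(\operatorname{tr}M-\omega^\top M\omega)/n,$$
so that $c_*\le\mu_\perp\le\mu$. For suitable constants, with probability at least $3/4$,
$$|x_1|\ge c/\sqrt n,\qquad x^\top Mx\asymp\mu,\qquad x_2^\top Mx_2\asymp\mu_\perp,$$
$$|u^\top x^\perp|+|x^\top\psi'(\epsilon)|+\|x\|\le C.$$
The upper bounds follow from Markov's inequality. The lower bounds use $P(Q\le vEQ)\le\sqrt{ev}$ for a nonnegative Gaussian quadratic form $Q$, which follows from its Laplace transform.

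By symmetry of $x_1$, the inequality $x_1\omega^\top Mx_2\ge0$ has probability at least $1/2$. All these inequalities thus hold together with probability at least $1/4$. On that event, (4) bounds the density ratio in $\mathcal I$ from below. Moreover $x_2^\top Mx\ge c\mu_\perp$ and $|\omega^\top Mx|\le(n\mu\,x^\top Mx)^{1/2}$, so
$$\omega^\top u_x'=\|u'\|\,\frac{x_2^\top Mx}{x^\top Mx}+w\,\frac{\omega^\top Mx}{x^\top Mx}\ge\sqrt n\left(cS\frac{\mu_\perp}{\mu}-C\right).$$

Since $M_xx^\perp=0$ and $M_x\preceq M$,
$$\omega^\top M_x\omega=x_2^\top M_xx_2/x_1^2\le Cn\mu_\perp.$$
It follows that $1+\mu_x\le C\mu_\perp$. Combining these bounds,
$$x^\top Mx\,\frac{S_x^2}{1+\mu_x}\ge c\,\frac{\mu_\perp}{\mu}\left(S-\frac{C\mu}{\mu_\perp}\right)_+^2\ge\frac{c\,(S-C\mu)_+^2}{\mu}.$$

Lemma 10 and (15), applied in the enlarged model, now give
$$E\int\frac{(S-C\mu)_+^2}{\mu}\,I(\text{Case 2})\,d\lambda\le C.$$
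Write $S\le C\mu+(S-C\mu)_+$ and apply the Cauchy–Schwarz inequality with (5). This bounds the last part of (18) and completes the proof. □
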